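\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\vep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\title[A simpler convergence proof for obstacle problems]{A simpler convergence proof for two neural-network-based methods for obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhao, Hao and Hu introduced two neural-network schemes for the classical obstacle problem in one and two dimensions. Their main result is that both converge, with $H^1$ error $O(N^{-1/2})$ for $N$ neurons. We give a simpler proof. The penalization estimates, which make up most of the original argument, follow from one test-function inequality that needs no regularity of the solution. We also give an elementary proof of a step missing from the original derivation of the rate, the division by the cutoff function. The rate then holds even when the Barron norm of the solution is infinite.
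\end{abstract}

\maketitle

\section{Introduction}
The obstacle problem asks for the shape of least energy of a clamped membrane that has to stay above a given obstacle. The second derivatives of its solution $u$ usually jump across the free boundary, and any error analysis has to allow for this.

A classical numerical approach replaces the constraint by a penalty. The resulting error has been studied in the energy norm and in the maximum norm; see \cite{BS,Scholz,Nochetto}. More recently, neural networks have been used as trial functions \cite{ZHH,Alphonse}. Zhao, Hao and Hu \cite{ZHH} multiply a two-layer network by a cutoff function $\zeta$ that vanishes on the boundary. Their Method~1 raises the network until the product clears the obstacle, and their Method~2 approximates the solution $u_\vep$ of a penalized problem. Their main result \cite[Theorems 3.1--3.6]{ZHH} says that the trial functions of both methods converge to $u$, at the rate $N^{-1/2}$ for $\mathrm{ReLU}^2$ networks with $N$ neurons.

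In this work we prove all six statements. Two questions have to be answered:
\begin{itemize}
\item How far is $u_\vep$ from $u$?
\item How well can $\zeta$ times a network approximate a function that vanishes on the boundary?
\end{itemize}

The first question takes up most of the proof in \cite{ZHH}. That proof uses three maximum principle arguments, one of them on the non-contact set, and then a separate energy computation that relies on a bound for $\Delta u$. We obtain both estimates from the single inequality \eqref{key}. The free boundary and $\Delta u$ never appear, and the constant improves.

For the second question, \cite{ZHH} refers to \cite[Corollary 1]{SX}, by which $\mathrm{ReLU}^2$ networks approximate a function $g$ in $H^1$ with error $CN^{-1/2}\|g\|_{B^2}$, where $\|\cdot\|_{B^2}$ is the Barron norm. This leaves a gap. The corollary must be applied to $g=u/\zeta$ or $u_\vep/\zeta$, whose Barron norm can be infinite when that of $u$ or $u_\vep$ is finite (Section~\ref{ex1}). Method~1 also needs a bound in the maximum norm. We know of no earlier complete proof of the stated rates; the analysis of networks with a cutoff in \cite{TFZZ} pays for the division with an extra derivative, which is not available here. Section~\ref{sec:prop} closes the gap without quoting any approximation rate. It is needed only for the rates and has no counterpart in \cite{ZHH}.

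Section 2 sets up the model and the networks. Section 3 proves the convergence theorems and the rates, and Section 4 proves the approximation estimate used for the rates. Section 5 gives two examples.

\section{The model and neural networks}
\subsection{The classical obstacle problem}
Let $\Omega\subset\R^p$, $p=1,2$, be a bounded domain. As in \cite{ZHH}, we assume
\[
\p\Omega\in C^{2+\alpha},\qquad f\in C^\alpha(\Ob),\qquad \phi\in C^2(\Ob),\qquad \phi<0\ \text{ on }\p\Omega .
\]
The solution $u$ minimizes $J[v]=\int_\Omega(\frac12|\nabla v|^2-fv)\dif x$ over the convex set $K=\{v\in H^1_0(\Omega):v\ge\phi\}$. Differentiating $J$ along the segment from $u$ to $v$ gives
\begin{equation}\label{VI}
\int_\Omega\nabla u\cdot\nabla(v-u)\dif x\ge\int_\Omega f(v-u)\dif x\qquad\text{for all }v\in K.
\end{equation}
It is classical that $u\in W^{2,\infty}(\Omega)$ \cite[Chapter 1, Theorems 4.1 and 4.3]{Friedman}. The proofs of our theorems need only $u\in C^1(\Ob)$, which we obtain as a by-product of Lemma~\ref{pen}.

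\subsection{Neural network discretization}
Let $\Sigma_N$ be the set of networks
\[
U(x)=W_2^T\sigma(W_1^Tx+b_1)+b_2
\]
with activation function $\sigma$ and at most $N$ neurons. We write $\mathrm{ReLU}^2(s)=\max\{0,s\}^2$. Fix $\zeta\in C^2(\Ob)$ with $\zeta>0$ in $\Omega$, and with $\zeta=0$ and $\nabla\zeta\ne0$ on $\p\Omega$.

We normalize the Fourier transform by $g(x)=\int\hat g(\omega)e^{i\omega\cdot x}\dif\omega$. The Barron norm $\|v\|_{B^2}$ of a function on $\Omega$ is the infimum of $\int(1+|\omega|)^2|\hat g(\omega)|\dif\omega$ over all extensions $g$ of $v$. Thus our bounds hold whichever extension is meant. Clearly
\begin{equation}\label{barron}
\|v\|_{L^\infty}\le\|v\|_{B^2},\qquad \|v\|_{C^2(\Ob)}\le C\|v\|_{B^2}.
\end{equation}
Constants $C$ may depend on the data, but never on $N$, $\vep$ or $\delta$.

\begin{lem}\label{dense}
Let $k\in\{0,1\}$, and let $\sigma\in C^k(\R)$ be bounded and nonconstant. Every $v\in C^k(\Ob)$ that vanishes on $\p\Omega$ is a limit in $C^k(\Ob)$ of functions $\zeta U$, where $U$ is a network.
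\end{lem}

\begin{proof}
For such $\sigma$, every $g\in C^k(\R^p)$ is a limit of networks in $C^k(\Ob)$ \cite[Theorems 2 and 3]{Hornik}. So it suffices to approximate $v$ by products $\zeta g$. By a partition of unity, we may assume that $v$ is supported in $\Omega$, where $g=v/\zeta$ will do, or in a boundary chart whose first coordinate is $s=\zeta$. In the chart, extend $v$ oddly in $s$ and mollify with a radial kernel. The results tend to $v$ in $C^k$. They are smooth in the chart and vanish at $s=0$, so each is $s$ times a smooth function.
\end{proof}

The quantitative version uses the norm $\|v\|_X=\|v\|_{H^1(\Omega)}+\|v\|_{L^\infty(\Omega)}$. It is proved in Section~\ref{sec:prop}.

\begin{prop}\label{rate}
Let $\sigma=\mathrm{ReLU}^2$. If $v\in W^{2,\infty}(\Omega)$ vanishes on $\p\Omega$, then for each $N\ge1$ there is $U\in\Sigma_N$ with
\[
\|v-\zeta U\|_X\le C_0N^{-1/2}\|v\|_{W^{2,\infty}(\Omega)},
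\]
where $C_0$ depends only on $\Omega$ and $\zeta$.
\end{prop}

\section{Convergence of the two schemes}

\subsection{Method 1}
\subsubsection{Scheme setup}
The first method minimizes $J$ over the functions
\[
(U+\delta_U)\zeta\in K,\qquad\text{where}\quad \delta_U=\sup_\Omega\Big(\frac\phi\zeta-U\Big)^+ .
\]
The continuous function $u-\phi+\zeta$ is positive on $\Ob$. Let $2c$ be its minimum, and suppose that $\|u-\zeta U\|_{L^\infty}\le c$. At a point where $\zeta U<\phi$ we have $u-\phi<c$, hence $\zeta>c$, and hence $\phi/\zeta-U\le(u-\zeta U)/c$. Therefore
\begin{equation}\label{lift}
\delta_U\le c^{-1}\|u-\zeta U\|_{L^\infty}\qquad\text{whenever}\quad\|u-\zeta U\|_{L^\infty}\le c .
\end{equation}

\subsubsection{Convergence theorem}
Lemma~\ref{dense} gives networks with $\zeta U\to u$ in $C^k(\Ob)$, and then $\delta_U\to0$ by \eqref{lift}. This proves the following result, which is \cite[Theorems 3.1 and 3.2]{ZHH}. For $k=0$, the only regularity of $u$ and $\phi$ that is used is their continuity on $\Ob$.

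\begin{thm}\label{conv1}
Let $k\in\{0,1\}$, and let $\sigma\in C^k(\R)$ be bounded and nonconstant. For each $\delta>0$ there is a network $U$ with
\[
\|(U+\delta_U)\zeta-u\|_{C^k(\Ob)}\le\delta .
\]
\end{thm}

\subsubsection{Approximation rate}
The next theorem contains \cite[Theorem 3.3]{ZHH}, where the approximation is denoted by $u_{\vep_1}$.

\begin{thm}\label{rate1}
Let $\sigma=\mathrm{ReLU}^2$. For each $N\ge1$ there is $U\in\Sigma_N$ with
\[
\|(U+\delta_U)\zeta-u\|_{H^1(\Omega)}\le CN^{-1/2}\|u\|_{W^{2,\infty}(\Omega)}\le C'N^{-1/2}\|u\|_{B^2},
\]
where $C$ and $C'$ do not depend on $N$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{rate} to $u$, and put $\eta=C_0N^{-1/2}\|u\|_{W^{2,\infty}}$. If $\eta\le c$, then by \eqref{lift} the error is at most $(1+\|\zeta\|_{H^1}/c)\eta$. The finitely many $N$ with $\eta>c$ are covered by enlarging $C$. The second inequality is \eqref{barron}.
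\end{proof}

\subsection{Method 2}
\subsubsection{The penalized system}
Let $\beta_1\in C^1(\R)$ be nondecreasing, unbounded, and zero on $(-\infty,0]$. With $\beta_\vep(s)=\beta_1(s/\vep)$, the penalized system is
\begin{equation}\label{pensys}
-\Delta u_\vep-f=\beta_\vep(\phi-u_\vep)\ \text{ in }\Omega,\qquad u_\vep=0\ \text{ on }\p\Omega .
\end{equation}
It has a unique solution $u_\vep\in C^2(\Ob)$ by standard Schauder theory: the solution without the penalty term is a subsolution, and adding a large constant gives a supersolution. The second method minimizes the energy of \eqref{pensys} over the functions $\zeta U$. Put
\[
C^*=\|(-\Delta\phi-f)^+\|_{L^\infty},\qquad \kappa=\max\{s:\beta_1(s)\le C^*\}.
\]
The penalty used in \cite{ZHH} satisfies $\beta_1(s)\ge s-1$, so that $\kappa\le C^*+1$. The following lemma therefore gives both estimates proved in \cite[Lemmas 3.1 and 3.3]{ZHH}, and it saves a factor $2$ in the second.

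\begin{lem}\label{pen}
We have $0\le u-u_\vep\le\kappa\vep$ and $\|\nabla(u-u_\vep)\|_{L^2}^2\le C^*\kappa|\Omega|\vep$.
\end{lem}

\begin{proof}
We first prove both bounds for the violation $r=(\phi-u_\vep)^+\in H^1_0(\Omega)$. By \eqref{pensys},
\[
-\Delta(\phi-u_\vep)+\beta_\vep(r)\le C^* .
\]
Evaluating this at a positive maximum of $r$, if there is one, gives $\beta_\vep(\max r)\le C^*$. Hence $r\le\kappa\vep$. Multiplying it by $r$ and integrating gives $\|\nabla r\|_{L^2}^2\le C^*\kappa|\Omega|\vep$.

Now let $e=u-u_\vep$, so that $r\le e^+$. If $z\in H^1_0(\Omega)$ and $r\le z\le e^+$, then $u_\vep+z\in K$. Insert this function in \eqref{VI} and subtract \eqref{pensys} tested with $z-e$:
\begin{equation}\label{key}
\int_\Omega\nabla e\cdot\nabla(e-z)\dif x\le\int_\Omega\beta_\vep(r)(z-e)\dif x\le0 .
\end{equation}
The last inequality holds because $z\le e^+=e$ wherever $r>0$. The choice $z=r$ gives $\|\nabla e\|_{L^2}\le\|\nabla r\|_{L^2}$. For the choice $z=\min\{e^+,\kappa\vep\}$, the left side of \eqref{key} is $\|\nabla(e-z)\|_{L^2}^2$. So $e=z$, that is, $0\le e\le\kappa\vep$.
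\end{proof}

The maximum principle for the penalty term and the test function $u_\vep+r$ also occur in \cite{ZHH}, and testing with truncations is Stampacchia's classical device \cite{KS}. The saving comes from comparing the error with $r$, which depends only on the smooth function $u_\vep$. In effect, \eqref{key} is the usual stability of the problem when the obstacle $\phi$ is lowered to $\phi-r$.

The proof used only \eqref{VI} and \eqref{pensys}. It also shows that $|\Delta u_\vep|\le\|f\|_{L^\infty}+C^*$. By the $L^3$ estimate for the Dirichlet problem, $u_\vep$ is bounded in $W^{2,3}(\Omega)$. Hence $u\in W^{2,3}(\Omega)\subset C^1(\Ob)$, as claimed in Section~2.

\subsubsection{Convergence theorem}
Lemma~\ref{pen} and Poincar\'e's inequality give $\|u-u_\vep\|_{H^1}\le C\sqrt\vep$. Applying Lemma~\ref{dense} to $u_\vep$ and using the triangle inequality, we obtain the following theorem. The choices $\delta=\vep$ and $\delta=\sqrt\vep$ give \cite[Theorems 3.4 and 3.5]{ZHH}.

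\begin{thm}\label{conv2}
Let $k\in\{0,1\}$, and let $\sigma\in C^k(\R)$ be bounded and nonconstant. For all $\vep,\delta>0$ there is a network $U$ with $\|u_\vep-\zeta U\|_{C^k(\Ob)}\le\delta$. It satisfies
\[
\|u-\zeta U\|_{L^\infty}\le\kappa\vep+\delta,\qquad\text{and, if }k=1,\qquad\|u-\zeta U\|_{H^1(\Omega)}\le C(\sqrt\vep+\delta).
\]
\end{thm}

\subsubsection{Approximation rate}
The second bound below is \cite[Theorem 3.6]{ZHH}, with the choice $\vep=O(1/N)$ specified in \cite[Section 4.2]{ZHH}.

\begin{thm}\label{rate2}
Let $\sigma=\mathrm{ReLU}^2$. For all $N\ge1$ and $\vep>0$ there is $U\in\Sigma_N$ with
\begin{equation}\label{r2a}
\|u-\zeta U\|_{H^1(\Omega)}\le C\big(\sqrt\vep+N^{-1/2}\|u_\vep\|_{B^2}\big).
\end{equation}
Along any sequence $\vep=\vep_N=O(1/N)$ with $u_\vep\not\equiv0$, one can choose $U\in\Sigma_N$ so that
\begin{equation}\label{r2b}
\|u-\zeta U\|_{H^1(\Omega)}\le CN^{-1/2}\|u_\vep\|_{B^2},
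\end{equation}
where $C$ does not depend on $N$.
\end{thm}

\begin{proof}
For \eqref{r2a}, apply Proposition~\ref{rate} to $u_\vep$, and use \eqref{barron} and Lemma~\ref{pen}. If $u\equiv0$, then \eqref{r2b} holds with $U=0$. Otherwise the positive numbers $\|u_{\vep_N}\|_{L^\infty}$ tend to $\|u\|_{L^\infty}>0$. By \eqref{barron}, $\inf_N\|u_{\vep_N}\|_{B^2}>0$, so the second term in \eqref{r2a} absorbs the first.
\end{proof}

The condition $u_\vep\not\equiv0$ only keeps the right side of \eqref{r2b} from vanishing, and it is automatic for small $\vep$ when $u\not\equiv0$. If $\vep$ is held fixed instead, \eqref{r2b} follows by applying Proposition~\ref{rate} to $u\in W^{2,\infty}(\Omega)$ itself.

\section{Approximation by networks with a cutoff}\label{sec:prop}
We approximate $v$ by $\zeta g$ with $g$ smooth, and then $g$ by a network. In this section constants depend only on $\Omega$ and $\zeta$, and $\Omega'=\{|x|<R\}$ is a fixed ball containing all points within distance $1$ of $\Omega$.

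\subsection{Division by the cutoff}
The quotient $v/\zeta$ loses a derivative only at the boundary, a fact familiar from weighted spline methods \cite{HRW}. We discard its fine scales in thin boundary layers, where the factor $\zeta$ makes them small.

\begin{lem}\label{div}
Let $\|v\|_{W^{2,\infty}(\Omega)}\le1$ and $v=0$ on $\p\Omega$. For $0<h\le1$ there is $g\in C_c^\infty(\R^p)$ with
\[
\|v-\zeta g\|_X\le Ch,\qquad \|g\|_{H^{7/2}(\R^p)}\le Ch^{-3/2}.
\]
\end{lem}

\begin{proof}
Let $d(x)=\operatorname{dist}(x,\p\Omega)$. Then $\zeta$ is comparable to $d$ in $\Omega$. For $a>0$ we have $|\Omega'\cap\{d\le a\}|\le Ca$, and therefore $\int_{\Omega'}(d+a)^{-2}\dif x\le C/a$.

\smallskip\noindent\textbf{Step 1: The quotient.}
Let $w=v/\zeta$. Fix $x\in\Omega$ and a nearest boundary point $y$. Both $\nabla v(y)$ and $\nabla\zeta(y)$ are normal to $\p\Omega$, so $\nabla v(y)=\gamma\nabla\zeta(y)$ with $|\gamma|\le C$. Taylor's formula at $y$ gives $|D^m(v-\gamma\zeta)(x)|\le Cd(x)^{2-m}$ for $m\le2$. Differentiating $w=\gamma+(v-\gamma\zeta)/\zeta$ at $x$ with $\gamma$ fixed, we get
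\[
|w|+|\nabla w|\le C,\qquad |D^2w|\le C/d\qquad\text{a.e. in }\Omega .
\]
Extend $w$ to a function supported in $\Omega'$ with Lipschitz constant at most $C$.

\smallskip\noindent\textbf{Step 2: Construction of $g$.}
Let $\rho_t$ be a standard radial mollifier of radius $t$, and let $t$ run over $\frac12,\frac14,\dots$. Then
\[
w=\rho_1*w+\sum_t\psi_t,\qquad\psi_t=(\rho_t-\rho_{2t})*w .
\]
Suppose that $x$ is within distance $t$ of $\Omega$. On the ball of radius $2t$ about $x$, the function $w$ is within $Ct^2/(d(x)+t)$ of an affine function. This follows from the bound on $D^2w$ if $d(x)\ge4t$, and from the Lipschitz bound otherwise. Convolution with $\rho_t-\rho_{2t}$ annihilates affine functions, so at such points
\begin{equation}\label{psi}
|D^m\psi_t|\le Ct^{2-m}/(d+t),\qquad m\le4 .
\end{equation}
For $t\ge h$ put $a_t=(h/t)^{5/2}\le1$. Choose a smooth $\chi_t$ that equals $1$ on $\{x\in\Omega:d>a_t\}$, vanishes outside the $t$-neighborhood of this set, and satisfies $|D^m\chi_t|\le Ct^{-m}$ for $m\le 4$. For $t<h$ put $\chi_t=0$. Define
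\[
g=\rho_1*w+\sum_t\chi_t\psi_t .
\]

\smallskip\noindent\textbf{Step 3: The two bounds.}
On the support of $\chi_t$ we have $d+t\ge a_t$, so \eqref{psi} gives $|D^m(\chi_t\psi_t)|\le Ct^{2-m}/(d+a_t)$. Thus $\|\chi_t\psi_t\|_{H^m}\le Ct^{2-m}a_t^{-1/2}$. The $H^{7/2}$ norm is bounded by the geometric mean of the $H^3$ and $H^4$ norms, so
\[
\|g\|_{H^{7/2}}\le C+C\sum_{t\ge h}t^{-3/2}a_t^{-1/2}=C+Ch^{-3/2}\sum_{t\ge h}(h/t)^{1/4}\le Ch^{-3/2}.
\]
In $\Omega$ we have $v-\zeta g=\sum_t(1-\chi_t)\zeta\psi_t$. By \eqref{psi}, the term with index $t$ is bounded by $Ctd$, and its gradient by $Ct$. For $t\ge h$ it vanishes outside the layer $\{d\le a_t\}$. Hence
\[
\|v-\zeta g\|_X\le C\sum_{t<h}t+C\sum_{t\ge h}t\,a_t^{1/2}\le Ch+Ch\sum_{t\ge h}(h/t)^{1/4}\le Ch.\qedhere
\]
\end{proof}

\subsection{Approximation of smooth functions}
The next lemma is known. It follows from \cite[Theorem 1]{MSX} and the uniform approximation theorem of \cite{Siegel}, which rests on discrepancy theory. We give an elementary proof. The plane wave representation is that of \cite{MSX}, and matching moments on small cells is an idea from the approximation of zonoids \cite{BL}. We match one extra moment, which replaces the usual random sampling.

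\begin{lem}\label{net}
Let $\sigma=\mathrm{ReLU}^2$. For $g\in C_c^\infty(\R^p)$ and $N\ge1$ there is $U\in\Sigma_N$ with $\|g-U\|_X\le CN^{-5/4}\|g\|_{H^{7/2}(\R^p)}$.
\end{lem}

\begin{proof}
\textbf{Step 1: Plane waves.}
Let $S$ be the unit sphere of $\R^p$, with counting measure if $p=1$. Fourier inversion in polar coordinates gives
\[
g(x)=\int_SG_\xi(\xi\cdot x)\dif\xi,\qquad G_\xi(s)=\operatorname{Re}\int_0^\infty\hat g(\tau\xi)e^{i\tau s}\tau^{p-1}\dif\tau .
\]
For $q=(\xi,b)$ in $Q=S\times[-R,R]$, put $\sigma_q(x)=\sigma(\xi\cdot x-b)$ and $\mu(q)=\frac12G_\xi'''(b)$. Taylor's formula at $s=-R$ and Plancherel's theorem in $s$ give
\[
g=P+\int_Q\sigma_q\,\mu(q)\dif q\ \text{ on }\Omega',\qquad
\|\mu\|_{L^2(Q)}^2\le C\int|\omega|^{5+p}|\hat g|^2\dif\omega\le C\|g\|_{H^{7/2}}^2,
\]
where $P$ is a polynomial of degree at most $2$. Such a polynomial is a combination of six squares of affine functions. Since $s^2=\sigma(s)+\sigma(-s)$, we have $P\in\Sigma_{12}$.

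\smallskip\noindent\textbf{Step 2: Quadrature.}
For $0<h\le1$, give $H^2(\Omega')$ the Hilbert norm
\[
\|E\|_h^2=\sum_{m=0}^2h^{2m-2}\|D^mE\|_{L^2(\Omega')}^2 .
\]
Since $p\le2$, the embedding $H^2\subset L^\infty$ on balls of radius $h$ gives $\|E\|_X\le C\|E\|_h$. Cut $Q$ into $n\le Ch^{-p}$ closed cells $Q_j$ of diameter at most $h$, and put $M_j=\int_{Q_j}|\mu|\dif q$. By the Cauchy--Schwarz inequality, $\sum_jM_j^2\le Ch^p\|\mu\|_{L^2}^2$.

If $F:Q_j\to\R^7$ is continuous, then $\int_{Q_j}F\mu\dif q$ lies in $M_j$ times the convex hull of $F(Q_j)\cup-F(Q_j)$. By Carath\'eodory's theorem it equals $\int F\dif\nu_j$ for a signed measure $\nu_j$ on at most $8$ points of $Q_j$, of total variation at most $M_j$. We choose $\nu_1,\dots,\nu_n$ in turn, and set
\[
E_j=\int_{Q_j}\sigma_q\,\mu(q)\dif q-\int_{Q_j}\sigma_q\dif\nu_j(q).
\]
At the $j$th stage, the components of $F(q)$ are the (at most six) coefficients of the polynomial $x\mapsto(\xi\cdot x-b)^2$, and the number $\langle\sigma_q,E_1+\dots+E_{j-1}\rangle_h$. This last component makes $E_j$ orthogonal to $E_1+\dots+E_{j-1}$. So the network $U=P+\sum_j\int\sigma_q\dif\nu_j\in\Sigma_{8n+12}$ satisfies $\|g-U\|_h^2=\sum_j\|E_j\|_h^2$.

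\smallskip\noindent\textbf{Step 3: The error.}
Fix $(\xi_j,b_j)\in Q_j$, and consider the strip $\{x\in\Omega':|\xi_j\cdot x-b_j|\le(R+1)h\}$, which has measure at most $Ch$. Outside the strip, either $\sigma_q(x)=0$ for all $q\in Q_j$, or $\sigma_q(x)=(\xi\cdot x-b)^2$ for all $q\in Q_j$. In both cases $E_j(x)=0$. Inside the strip, $|D^m\sigma_q|\le Ch^{2-m}$ for $q\in Q_j$ and $m\le2$. Hence $\|E_j\|_h^2\le Ch^3M_j^2$, and
\[
\|g-U\|_X\le Ch^{(3+p)/2}\|g\|_{H^{7/2}} .
\]
Take $h=AN^{-1/p}$, with the constant $A$ so large that $8n+12\le N$ whenever $h\le1$. Since $(3+p)/(2p)\ge5/4$, the lemma follows. For the finitely many $N$ with $h>1$, take $U=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rate}]
We may assume $\|v\|_{W^{2,\infty}}=1$. Take $g$ from Lemma~\ref{div} with $h=N^{-1/2}$, and then $U$ from Lemma~\ref{net}. This gives
\[
\|v-\zeta U\|_X\le\|v-\zeta g\|_X+C\|g-U\|_X\le CN^{-1/2}+CN^{-5/4}N^{3/4}\le C_0N^{-1/2}.\qedhere
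\]
\end{proof}

\section{Examples}
\subsection{Example 1: division destroys the Barron bound}\label{ex1}
Let $\Omega=(0,1)$, $\zeta=x(1-x)$, $u=x^{5/2}(1-x)$, $\phi=-1$ and $f=-u''\in C^{1/2}(\Ob)$. Then $u$ solves the obstacle problem, and $u_\vep=u$ for every $\vep$. It extends as $(x^+)^{5/2}$ times a smooth compactly supported function. The Fourier transform of this extension is $O(|\omega|^{-7/2})$, so $\|u\|_{B^2}<\infty$. But $u/\zeta=x^{3/2}\notin C^2(\Ob)$, so $\|u/\zeta\|_{B^2}=\infty$ and \cite[Corollary 1]{SX} gives no information.

What that corollary does yield is \eqref{r2a} with $\|u_\vep/\zeta\|_{B^2}$ in place of $\|u_\vep\|_{B^2}$. For this weaker statement, Lemma~\ref{pen} is all that has to be added.

\subsection{Example 2: a free boundary}
The one-dimensional test problem of \cite{ZHH} has $\Omega=(-2,2)$, $f=0$ and $\phi=1-x^2$. Here $u''$ jumps between $-2$ and $0$ at $x=\pm(2-\sqrt3)$. Thus $\|u\|_{B^2}=\infty$, and the Barron form of the rate for Method~1 says nothing. The first inequality of Theorem~\ref{rate1} still gives the rate $N^{-1/2}$.

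\section{Conclusion}
The convergence of the two schemes reduces to the density of networks and two short observations. The shift $\delta_U$ is determined away from the boundary, and the penalization error is bounded by the violation of the constraint. The rates follow in the same way from Proposition~\ref{rate}, which asks only for the regularity that the solution actually has. Like the theorems of \cite{ZHH}, these results assert that accurate networks exist. They do not address whether gradient descent finds them.

\end{document}
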